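\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{When Is Targeting Necessary? A Sharp Smoothness Threshold for Plug-in Estimation of Dose-Response Curves across Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Targeted Highly Adaptive Lasso updates an outcome regression so that the implied dose-response curve converges at the rate given by the curve's own smoothness. We determine when such an update is necessary. We consider a single regression fit that is plugged in for every target population whose covariate density has bounded $q$-th order sectional variation. The regression has bounded variation of order $\bar k$, the errors are sub-Gaussian, and the unknown design density is bounded below. In mean integrated squared error, and up to $\log n$-factors, one fit can attain the targeted minimax rate for all such populations whose curve has order $k\ge\bar k$ if and only if $k\le 2\bar k+q+2$. Up to this threshold a single randomized fit succeeds for all $k$ and is also minimax for the regression. Above it every fit loses a power of $n$, and we find the exact trade-off between the rate for the regression and the rate for the curves. For $\bar k=q=0$, a fit with root mean squared error $n^{-1/3}$ can give smooth curves at rate $n^{-3/7}$, and no additional smoothness of the curves improves this. The construction learns a linear sieve that competes with sparse approximation for all populations at once. It uses exhaustive search and is not claimed to be computationally efficient.
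\end{abstract}

\section{Introduction}

A plug-in estimator is obtained by fitting part of the data distribution and evaluating the parameter of interest at the fit. Targeted minimum loss estimation (TMLE) first adapts the fit to that parameter \citep{vdLR11}. For pathwise differentiable parameters this step can often be omitted, since one suitably tuned fit is efficient for a large family of them \citep{BR03,QLC21,vdLBC23}. In this article we ask how far the same is true for target functions.

Our example is the dose-response curve (DRC). Let $Q(a,w)=E(Y\mid A=a,W=w)$ be the regression of an outcome on a dose and covariates. The DRC of a population with covariate density $\nu$ is
\[
(Q\nu)(a)=\int Q(a,w)\nu(w)\,dw .
\]
It has a causal interpretation under the usual exchangeability and transportability assumptions. The population may be the one sampled, a subgroup, or an external population.

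The $k$-th order Highly Adaptive Lasso (HAL) is built on a class $D^{(k)}_M$ of functions of bounded $k$-th order sectional variation. The associated rate is $n^{-(k+1)/(2k+3)}$ in any dimension, up to $\log n$-factors \citep{vdL23}. \citet{RDLL26} observe that the DRC can have a higher order $k$ than the order $\bar k$ of $Q$. They argue that the plug-in HAL estimator cannot exploit this, so that it remains at $n^{-1/3}$ when $\bar k=0$. They propose the Targeted HAL-MLE to reach the rate of order $k$. This leaves open whether the limitation belongs to HAL or to every fit that has not been targeted.

To make the question precise, we require that the fit be computed before the population is named. The density $\nu$ is known only to lie in $D^{(q)}_M$. Some populations have rough curves, and others have smooth curves because the irregularities of $Q$ cancel in the average. The fit is not told which are which. We assume sub-Gaussian errors and a design density bounded below, measure error in $L^2$, and ignore $\log n$-factors. The answer then changes at
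\[
k=2\bar k+q+2 .
\]
Up to this order targeting is unnecessary: one fit attains the targeted rate for all populations and all $k$, and is minimax for $Q$ (Theorem~\ref{thm:upper}). It needs no smoothness of the treatment mechanism. Above this order no fit attains the targeted rate, even if it is allowed to be inconsistent for $Q$ (Theorem~\ref{thm:lower}). Table~\ref{tab} gives the exponents in the zero-order case. Our results concern rates, and we make no claim about limit distributions.

\begin{table}[h]
\centering
\caption{Optimal exponent $e$ in the root mean integrated squared error $n^{-e}$ of the DRC, for $\bar k=q=0$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Order $k$ of the curve & $0$&$1$&$2$&$3$&$4$\\
\midrule
Fit targeted to the population & $1/3$&$2/5$&$3/7$&$4/9$&$5/11$\\
One fit for all populations & $1/3$&$2/5$&$3/7$&$7/16$&$9/20$\\
One fit for all populations, also minimax for $Q$ & $1/3$&$2/5$&$3/7$&$3/7$&$3/7$\\
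\bottomrule
\end{tabular}
\end{table}

A heuristic explains the exponent $3/7$. The regression $Q(a,w)=(a-w)_++f(a)$ has order zero, and its curve has second derivative $\nu+f''$. If $f''$ has mean zero and small variation, the population $\nu=1-f''$ has a quadratic curve. An estimator that knows $\nu$ can use this. A fit that retains the interaction but does not know $\nu$ has to estimate $f$, which is a function of order two.

Several lines of work are related. \citet{BR03} introduced the plug-in property. They showed that a rate-optimal estimator can be efficient for the integrals over all quadrants, but not for the integrals of all bounded functions. \citet{KKGKR22} use one fitted regression to estimate means in many target populations. These works concern real-valued parameters. Our obstruction is of a different kind, since it persists for every finite smoothness order of the populations. \citet{KMMS17}, \citet{BK22} and \citet{KW26} obtain rates governed by the smoothness of the DRC, in the last case without estimating the treatment density. All three smooth the curve of one given population.

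The closest positive result we know is due to \citet{M22}. For a fixed finite number of Gaussian sequences in multivariate Sobolev ellipsoids, he shows that blockwise Efron--Morris shrinkage adapts to all their linear combinations simultaneously. There is no threshold in that setting. Here the covariates are continuous and the classes require nonlinear approximation, so we need a counterpart of his oracle inequality with a sparse oracle (Theorem~\ref{thm:sieve}). We know of no earlier lower bound for adapting one fit to the smoothness of its marginals.

Section~\ref{sec:model} defines the risks and the targeted benchmark, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:initial} constructs an initial estimator, and Section~\ref{sec:sieve} a data adaptive sieve. Section~\ref{sec:upper} combines them into fits that attain the lower bound. Section~\ref{sec:disc} is a discussion. The Appendix proves a lemma on balancing weights.

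\section{Plug-in estimation of the DRC over a family of populations}\label{sec:model}

A univariate $k$-th order spline is one of the functions $x^i/i!$, $0\le i<k$, or $(x-u)_+^k/k!$, $u\in[0,1]$, where $(x-u)_+^0=1\{x\ge u\}$. Suppose that a function $f$ on a unit cube is a mixture of tensor products of these splines with respect to a finite signed measure. Its $k$-th order sectional variation norm $\|f\|_{(k)}$ is the infimum of the total variations of such measures. We set $D^{(k)}_M=\{f:\|f\|_{(k)}\le M\}$. The definition gives
\[
\|f\|_\infty\le\|f\|_{(0)}\le\|f\|_{(1)}\le\cdots,\qquad \|fg\|_{(0)}\le\|f\|_{(0)}\|g\|_{(0)} .
\]
We write $\|\cdot\|$ for the Lebesgue $L^2$-norm or the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

Fix integers $1\le d<\bar d$ and $\bar k,q\ge0$, and constants $M\ge2$ and $\delta\in(0,1]$. We observe $n$ i.i.d.\ copies of $O=(W,A,Y)\sim P$, with $A\in[0,1]^d$ and $X=(A,W)\in[0,1]^{\bar d}$. The model ${\cal M}$ consists of the distributions satisfying the following conditions.
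\begin{enumerate}
\item[(A1)] {\bf Positivity:} $X$ has a density $p\ge\delta$.
\item[(A2)] {\bf Smoothness:} the regression $Q=Q_P$ lies in $D^{(\bar k)}_M$.
\item[(A3)] {\bf Errors:} $\varepsilon=Y-Q(X)$ satisfies $E(e^{z\varepsilon}\mid X)\le e^{z^2/2}$ for all real $z$.
\end{enumerate}
Let ${\cal V}$ be the set of probability densities on $[0,1]^{\bar d-d}$ that lie in $D^{(q)}_M$. Throughout,
\[
s=\bar k+1,\qquad t=k+1,\qquad r=q+1,\qquad T=2s+r .
\]
Thus $k\le 2\bar k+q+2$ means $t\le T$.

A \emph{fit} $Q_n$ is any estimator with values in $L^2([0,1]^{\bar d})$. It may be randomized, but it may not depend on $\nu$. Its risks for the regression and for the curves are
\[
\bar R(Q_n)=\sup_{P\in{\cal M}}E_P\|Q_n-Q_P\|^2,\qquad
R_k(Q_n)=\sup_{\substack{P\in{\cal M},\ \nu\in{\cal V}\\ Q_P\nu\in D^{(k)}_M}}E_P\|Q_n\nu-Q_P\nu\|^2 .
\]
We write $x\lesssim y$ if $x\le C(\log n)^Cy$, with $C$ depending only on $(d,\bar d,\bar k,q,k,M,\delta)$. This is the notation $x=O^+(y)$ of the HAL literature. All statements are for $n$ large in terms of these constants.

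The benchmark is the rate available when the population is known.

\begin{lemma}\label{lem:bench}
Let $k\ge\bar k$. For each $\nu\in{\cal V}$ there is an estimator $Q_{n,\nu}$ such that, uniformly over $P\in{\cal M}$ and $\nu\in{\cal V}$ with $Q\nu\in D^{(k)}_M$,
\[
E\|Q_{n,\nu}-Q\|^2\lesssim n^{-2s/(2s+1)},\qquad E\|Q_{n,\nu}\nu-Q\nu\|^2\lesssim n^{-2t/(2t+1)} .
\]
\end{lemma}

We prove this in Section~\ref{sec:initial}. Neither exponent can be improved. Indeed, the model contains Gaussian regression on $a_1$ alone, over small balls of $C^s[0,1]$ and of $C^t[0,1]$. The minimax mean integrated squared error over a ball of $C^i[0,1]$ has order $n^{-2i/(2i+1)}$ \citep{S82}.

\section{Lower bound for every untargeted fit}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $t>T$. There is a constant $c>0$ such that every fit $Q_n$ satisfies the following.

{\bf (i) Without any requirement on the regression risk.}
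\[
R_k(Q_n)\ge c\,n^{-(2t-1)/(2t)} .
\]

{\bf (ii) Given the regression risk.} If $\bar R(Q_n)\le c$, then
\[
R_k(Q_n)\ge \frac cn\min\bigl\{n^{1/(2T+1)},\ \bar R(Q_n)^{-1/(4s-1)}\bigr\}.
\]
This remains true if the supremum in $R_k$ is restricted to pairs with $Q_P\nu=0$. In particular, $\bar R(Q_n)\lesssim n^{-2s/(2s+1)}$ implies $R_k(Q_n)\ge c\,n^{-2T/(2T+1)}$ for large $n$.
\end{theorem}

\begin{proof}
{\bf The submodel.} Let $X$ be uniform, and let $\varepsilon$ be standard normal and independent of $X$. Fix a smooth function $\beta$ with compact support in $(0,1)$, $\int\beta=0$ and $\int\beta^2=1$. For an integer $1\le L\le n^{1/(2T+1)}$, let $\beta_j(x)=L^{1/2}\beta(Lx-j+1)$, $j=1,\dots,L$. These functions are orthonormal and have disjoint supports. By Taylor's formula there is $C_0\ge1$ with
\[
\|\beta_j\|_{(i)}\le\int|\beta_j^{(i+1)}|\le C_0L^{i+1/2},\qquad 0\le i\le k .
\]
Set
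\[
c_1=(16C_0^3)^{-1},\qquad \sigma=C_0^{-2}L^{-2s},\qquad \eta=c_1n^{-1/2},\qquad \kappa=c_1L^{-(t-1/2)} .
\]
Let $e_j$ be the unit vectors of $\R^L$. For $f\in\{-\eta,\eta\}^L$ and $\psi\in\{0,\kappa e_1,\dots,\kappa e_L\}$, define
\[
Q_f(a,w)=\sum_j\beta_j(a_1)\{f_j+\sigma\beta_j(w_1)\},\qquad
\nu_{f,\psi}(w)=1+\sigma^{-1}\sum_j(\psi_j-f_j)\beta_j(w_1).
\]
Since $\eta L^{T+1/2}\le c_1$ and $\kappa L^{T-1/2}\le c_1$, we have
\[
\|Q_f\|_{(\bar k)}\le C_0\eta L^{s+1/2}+1\le2,\qquad
\|\nu_{f,\psi}-1\|_{(q)}\le C_0^3L^{T-1/2}(\kappa+L\eta)\le\tfrac18 .
\]
Hence (A2) holds and $\nu_{f,\psi}\in{\cal V}$. The curve is $Q_f\nu_{f,\psi}=\sum_j\psi_j\beta_j(a_1)$, and its $k$-th order norm is at most $C_0c_1\le M$. So all these pairs occur in $R_k$. Draw $f$ uniformly, and let $E$ include this draw.

{\bf The cost of distorting the interaction.} Define a vector $\hat f$ and a matrix $\Gamma$ by
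\[
\hat f_j=\int Q_n(a,w)\beta_j(a_1)\,da\,dw,\qquad
\Gamma_{jl}=\sigma^{-1}\int Q_n(a,w)\beta_j(a_1)\beta_l(w_1)\,da\,dw .
\]
The coefficients of $(Q_n-Q_f)\nu_{f,\psi}$ along the functions $\beta_j(a_1)$ form the vector
\[
z(\psi)=\hat f+\Gamma(\psi-f)-\psi .
\]
Bessel's inequality gives $E\|z(\psi)\|^2\le R_k$. Put $\gamma=L^{-1}E\|\Gamma-I\|_F^2$. Bessel's inequality for $Q_n-Q_f$, and the identity $z(\kappa e_j)-z(0)=\kappa(\Gamma-I)e_j$, give
\begin{equation}\label{eq:distort}
\bar R\ge L\sigma^2\gamma,\qquad R_k\ge\kappa^2\gamma/4 .
\end{equation}

{\bf The cost of retaining it.} The supports of the $\beta_j$ are disjoint, so the $f_j$ are independent given the data and the auxiliary randomization. The posterior probabilities of $f_j=\pm\eta$ are proportional to $e^{\pm S_j}$, where
\[
S_j=\eta\sum_{i=1}^n\beta_j(A_{i1})\{Y_i-\sigma\beta_j(A_{i1})\beta_j(W_{i1})\}.
\]
We have $E|S_j|\le n\eta^2+n^{1/2}\eta\le1/8$. The posterior variance $\eta^2(1-\tanh^2S_j)$ is therefore at least $\eta^2/2$ with probability at least $3/4$.

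Suppose that $\gamma\le1/16$. By Markov's inequality, the average over $j$ of $\Pr(\|\Gamma e_j\|<1/2)$ is at most $1/4$. Since $\hat f$ and $\Gamma$ are known given the data and the randomization,
\begin{equation}\label{eq:retain}
E\|z(0)\|^2=E\|\hat f-\Gamma f\|^2\ge\sum_jE\bigl\{\|\Gamma e_j\|^2\Var(f_j\mid\text{data})\bigr\}\ge L\eta^2/16 .
\end{equation}

{\bf Conclusion.} For (i), take $L=\lfloor n^{1/(2t)}\rfloor$, which is allowed because $t\ge T+1$. Whatever the value of $\gamma$, \eqref{eq:distort} and \eqref{eq:retain} give $R_k\ge\min(L\eta^2/16,\kappa^2/64)$. Both terms have order $n^{-(2t-1)/(2t)}$.

For (ii), take
\[
L=\bigl\lfloor\min\{n^{1/(2T+1)},(16C_0^4\bar R)^{-1/(4s-1)}\}\bigr\rfloor,
\]
which is positive if $c$ is small. Then $\bar R\le L\sigma^2/16$, so $\gamma\le1/16$ and \eqref{eq:retain} applies. That bound uses only $\psi=0$. The last assertion follows from $2s(2T+1)>(2s+1)(4s-1)$.
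\end{proof}

{\bf Remark (on mixtures of populations):} Part (i) uses only that the estimated curve is an affine function of $\nu$. It therefore applies to any family of curve estimators that assigns to a mixture of populations the same mixture of their estimated curves.

\section{An initial estimator based on balancing weights}\label{sec:initial}

\subsection{Coefficient representation}

We use the orthonormal basis of $L^2[0,1]$ due to \citet{A93}, with $T'=\max(t,T)$ vanishing moments. At level $i\ge0$, each dyadic interval of length $2^{-i}$ supports $T'$ basis functions. They are polynomials on each half of the interval, and are orthogonal to all polynomials of degree less than $T'$. Level $0$ also contains a basis of those polynomials. We take right-continuous versions.

On a cube we use tensor products, and a \emph{level} is a vector of univariate levels. The \emph{resolution} $N$ of a basis function $b$ is the reciprocal volume of its supporting box. We have $\|b\|_{(0)}\le CN^{1/2}$. The boxes of one level partition the cube, and each carries boundedly many functions. At most $(i+1)^{\bar d}$ levels have resolution $2^i$. Hence, for $1\le x\le n$, there are $\lesssim x$ functions of resolution at most $x$.

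For $i<T'$, and any one level of resolution $N$,
\begin{equation}\label{eq:level}
\sum_{b\text{ in the level}}|\langle f,b\rangle|\le C\|f\|_{(i)}N^{-(i+1/2)} .
\end{equation}
To see this, note that $(x-u)_+^i$ is a polynomial on each dyadic interval of length $h$ other than the one containing $u$. On that interval it is at most $h^i$. This proves \eqref{eq:level} for univariate splines, and products and mixtures give the general case.

We index the basis in the dose by $j$ and the basis in the covariates by $l$, with resolutions $N_j$ and $N_l$. Let $b_{jl}=b_j(a)b_l(w)$, $\theta_{jl}=\langle Q,b_{jl}\rangle$ and $\nu_l=\langle\nu,b_l\rangle$. We identify functions with their coefficients. The $l$-th column $\theta_l=(\theta_{jl})_j$ is then a function of the dose, and $Q\nu=\sum_l\nu_l\theta_l$.

Put $\lambda_l=N_l^{-(r-1/2)}$. Summing \eqref{eq:level} over levels gives, for $1\le x,y\le n$, $\nu\in{\cal V}$ and $\psi\in D^{(k)}_M$,
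\begin{align}
&\sum_{N_j>x,\,N_l>y}|\theta_{jl}|\lesssim(xy)^{-(s-1/2)},\quad
\sum_{N_jN_l>x}|\theta_{jl}|\lesssim x^{-(s-1/2)},\quad
\sum_{N_jN_l\le n}(N_jN_l)^{s-1/2}|\theta_{jl}|\lesssim1,\label{eq:theta}\\
&\sum_l|\nu_l|\lesssim1,\quad \sum_{N_l\le n}\frac{|\nu_l|}{\lambda_l}\lesssim1,\quad
\sum_{N_l>x}|\nu_l|\lesssim x^{-1/2},\quad
\sum_{N_j>x}|\psi_j|\lesssim x^{-(t-1/2)} .\label{eq:nu}
\end{align}
Let $\rho=n^{-s/(2s+1)}$ and $\mathbb S=\operatorname{span}\{b_j:N_j\le n^{2/3}\}$. We write $\Pi_U$ for the orthogonal projection on a subspace $U$.

\subsection{Balancing weights}

Let $\Lambda=\lceil\log n\rceil$, and split the sample into $6\Lambda+2$ folds of equal size $n'$, discarding any remainder. Given weights $\omega_i$ on a fold, write $P^\omega f=\frac1{n'}\sum_i\omega_if(O_i)$. For functions of $X$, write $\mu f=P^\omega f-\int f$.

Following the balancing approach \citep{Z15,HW21}, we choose the weights without estimating $p$. Let ${\cal U}$ be a set of at most $n$ bounded functions of $a$, containing the constant $1$ and chosen independently of the fold. We call $\omega\in[0,1/\delta]^{n'}$ \emph{balancing for ${\cal U}$} if
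\begin{equation}\label{eq:balance}
|\mu(u1_B)|\le\tau_0\|u1_B\|+\tau_0^2\|u\|_\infty\quad\text{for all }u\in{\cal U}\text{ and all boxes }B\subset[0,1]^{\bar d}.
\end{equation}
Here $\tau_0=C_1n^{-1/2}\log n$ for a large constant $C_1$. We use the balancing vector of least Euclidean norm, which depends on the fold only through its $X_i$. Unless stated otherwise, ${\cal U}=\{1\}$.

\begin{lemma}\label{lem:balance}
Balancing weights exist with probability at least $1-n^{-2}$. When they exist, the following hold.

{\bf (i)} If $f\in\operatorname{span}\{b_{jl}:N_jN_l\le n\}$, then, given the $X_i$, $P^\omega(f\varepsilon)$ is sub-Gaussian with variance proxy $\lesssim\|f\|^2/n$.

{\bf (ii)} If $\|G\|_{(0)}\lesssim1$ and $B$ is the supporting box of $b_{jl}$, then
\[
|\mu(b_{jl}G)|^2\lesssim n^{-1}|B|^{-1/2}\|G1_B\|+n^{-2}|B|^{-1}.
\]

{\bf (iii)} If $u\in{\cal U}\cap\mathbb S$, $\|u\|=1$ and $N_l\le n^{1/3}$, then $|\mu(ub_lQ)|\lesssim n^{-1/2}$.
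\end{lemma}

The proof is in the Appendix. The bounds below are proved on events of probability $1-O(1/n)$ that do not depend on $\nu$. We replace each final estimator of $Q$ by zero if some weights fail to exist or if its norm exceeds $M+1$. This changes nothing on those events, where the estimator is close to $Q$. It makes the loss bounded elsewhere, so the bounds also hold in expectation.

\subsection{Thresholding and refitting}

We recall the deterministic property of soft thresholding \citep[cf.][]{DJ98}. Suppose that all coefficients $f_b$ of a function are known to within $\tau\lesssim n^{-1/2}$. Soft thresholding at $\tau$ gives $|\hat f_b|\le|f_b|$ and $|\hat f_b-f_b|\le\min(2\tau,|f_b|)$. Hence, for $1\le x\le n$,
\begin{equation}\label{eq:soft}
\|\hat f-f\|^2\lesssim \frac xn+n^{-1/2}\sum_{N_b>x}|f_b| .
\end{equation}

On the first fold, estimate $\theta_{jl}$ by $P^\omega(b_{jl}Y)$ if $N_jN_l\le n$, and by zero otherwise. In the first case the error is $\mu(b_{jl}Q)+P^\omega(b_{jl}\varepsilon)$. Apply Lemma~\ref{lem:balance}(i) and (ii), using $\|Q1_B\|\le M|B|^{1/2}$ and a union bound. In the second case apply \eqref{eq:level}. With probability $1-O(1/n)$, all the errors are then at most a known $\tau_1\lesssim n^{-1/2}$.

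Let $\hat Q$, with coefficients $\hat\theta_{jl}$, be the result of soft thresholding at $\tau_1$. Let $\Delta=Q-\hat Q$. On this event, \eqref{eq:theta} and \eqref{eq:soft} with $x=n^{1/(2s+1)}$ give
\begin{equation}\label{eq:initial}
|\hat\theta_{jl}|\le|\theta_{jl}|,\qquad|\Delta_{jl}|\le\min(2\tau_1,|\theta_{jl}|),\qquad\|\Delta\|\lesssim\rho,\qquad\|\Delta\|_{(0)}\lesssim1 .
\end{equation}
The last bound uses $\|\hat Q\|_{(0)}\le C\sum(N_jN_l)^{1/2}|\hat\theta_{jl}|$. Since $(2s-1)/3\ge s/(2s+1)$, we also have
\begin{equation}\label{eq:trunc}
\sum_l\|\theta_l-\Pi_{\mathbb S}\hat\theta_l\|^2\lesssim\rho^2+n^{-2(2s-1)/3}\lesssim\rho^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
By \eqref{eq:initial} and \eqref{eq:nu}, every coefficient of $\hat Q\nu$ is within $2\tau_1\sum_l|\nu_l|\lesssim n^{-1/2}$ of that of $Q\nu$. Let $\hat\psi$ be the result of soft thresholding $\hat Q\nu$ at this level. Then \eqref{eq:soft} with $x=n^{1/(2t+1)}$ gives $\|\hat\psi-Q\nu\|^2\lesssim n^{-2t/(2t+1)}$. Set $Q_{n,\nu}=\hat Q+\hat\psi-\hat Q\nu$. Its curve is $\hat\psi$, and
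$\|Q_{n,\nu}-Q\|\le(1+M)\|\Delta\|+\|\hat\psi-Q\nu\|\lesssim\rho$.
\end{proof}

The last fold is reserved for refitting. Suppose that the other folds determine a subspace $U\subset\mathbb S$ with orthonormal basis $(u_i)$. Using weights that balance $1$ and all the $u_i$, define the \emph{refitted columns}
\[
\theta_l^U=\sum_iP^\omega(u_ib_lY)\,u_i .
\]
By Lemma~\ref{lem:balance}(i) and (iii) and a union bound, with probability $1-O(1/n)$,
\begin{equation}\label{eq:refit}
\|\theta_l^U-\Pi_U\theta_l\|^2\lesssim\frac{\dim U}n\qquad\text{for all }l\text{ with }N_l\le n^{1/3}.
\end{equation}

\section{A data adaptive sieve for all linear combinations of columns}\label{sec:sieve}

The thresholding in Lemma~\ref{lem:bench} is nonlinear in $\nu$, so a single fit cannot perform it. A projection in the dose does commute with averaging over the covariates. We therefore look for one small subspace that approximates every sparse linear combination of the columns of a noisy matrix. We do not try to identify those combinations. Instead, we repeatedly add a sparse vector that the data have not ruled out, and show that this cannot continue for long.

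Call a random matrix $Z$ a \emph{$\tau$-observation} of $\Theta\in\R^{J\times L}$ if
\begin{equation}\label{eq:obs}
E\exp\{\|\Pi(Z-\Theta)\|_F^2/\tau^2\}\le e^{\rank\Pi}
\end{equation}
for every nonrandom orthogonal projection $\Pi$ on $\R^J$. Let $\|\phi\|_0$ be the number of nonzero entries of $\phi$.

\begin{theorem}\label{thm:sieve}
Suppose that the columns of $\Theta$ have norm at most $H$, and let $\Lambda\ge1$ be an integer with $\max(J,L,H/\tau)\le e^\Lambda$. Given $H,\tau,\Lambda$ and $6\Lambda$ independent $\tau$-observations of $\Theta$, a randomized procedure produces a subspace $U\subset\R^J$ with $\dim U\le CL\Lambda^2$ and the following property. With probability at least $1-e^{-\Lambda}$, for all $v$ with $\|v\|_1\le1$ and all $\phi\in\R^J$,
\begin{equation}\label{eq:oracle}
\dist(\Theta v,U)\le C\Bigl\{\|\Theta v-\phi\|+\tau\sqrt{(\|\phi\|_0+L)\Lambda}\Bigr\}.
\end{equation}
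Here $C$ is an absolute constant.
\end{theorem}

The proof borrows the determinant potential used for linear bandits \citep{APS11}. It also borrows the idea of adding noise to protect adaptively chosen queries \citep{DFHPRR15,RZ16}.

\begin{proof}
Set $c=2^{-9}$, $m=2000L\Lambda$ and $S_h=\lfloor c^2h^2/(4\tau^2\Lambda)\rfloor$. Starting from $U=\{0\}$, run Algorithm~\ref{alg} for $h=H,H/2,H/4,\dots$, as long as $ch\ge8\tau\sqrt m$. There are at most $3\Lambda$ rounds, so $\dim U\le3\Lambda m$. We analyze one round, conditionally on the earlier rounds.

\begin{algorithm}[t]
\caption{One round of the sieve construction, at scale $h$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The current subspace $U$ and two unused observations $Z,Z'$.
\STATE Put $R=I-\Pi_U$, $\Pi_0=0$ and $\tilde Z=Z'+2\tau\zeta$, where $\zeta$ has fresh independent $N(0,1)$ entries.
\STATE Call $(v,x)$ a \emph{candidate} if $v$ is rational with $\|v\|_1\le1$, $x=R\phi$ for a rational $\phi$ with $\|\phi\|_0\le S_h$, and
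\[\|x\|\le2h,\qquad|\langle x,Zv-x\rangle|\le4ch^2 .\]
\STATE For $i=1,\dots,m$, take the first candidate, in a fixed enumeration of the pairs $(v,\phi)$, with
\[\|\Pi_{i-1}(\tilde Zv-x)\|\le2ch,\qquad\|x-\Pi_{i-1}x\|\ge h/4 .\]
If there is none, leave the loop. Otherwise let $u_i$ be the unit vector along $x-\Pi_{i-1}x$, and put $\Pi_i=\Pi_{i-1}+u_iu_i^\top$.
\STATE Let $\Pi$ be the last projection constructed. Replace $U$ by $U+\operatorname{range}\Pi$.
\end{algorithmic}
\end{algorithm}

{\bf Noise in the candidates.} The vectors $R\phi$ with $\|\phi\|_0\le S_h$ lie in at most $e^{\Lambda S_h}$ subspaces of dimension at most $S_h$. By \eqref{eq:obs} and Markov's inequality,
\begin{equation}\label{eq:E1}
|\langle x,(Z-\Theta)v\rangle|\le ch\|x\|\quad\text{for all such }x=R\phi\text{ and all }\|v\|_1\le1,
\end{equation}
except with probability at most $\exp\{(\Lambda+1)S_h-c^2h^2/\tau^2\}\le e^{-m}$.

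{\bf Noise in the selected directions.} Condition also on $Z$. Put $\xi=Z'-\Theta$ and $g_i=(\tilde Z-\Theta)^\top u_i/(2\tau)$. The vector $u_i$, and the decision to leave the loop at step $i$, are functions of $g_1,\dots,g_{i-1}$. Each $u_i$ is orthogonal to its predecessors. Therefore, given $\xi$ and $g_1,\dots,g_{i-1}$, the vector $\zeta^\top u_i$ is standard normal, and $g_i\sim N(\xi^\top u_i/(2\tau),I)$.

Let $E_0$ refer to the law under which $\xi$ has the same distribution, but the $g_i$ are i.i.d.\ standard normal and independent of $\xi$. Define
\[
V=\|\Pi\xi\|_F^2/\tau^2,\qquad\ell=\sum_i\langle\xi^\top u_i,g_i\rangle/(2\tau).
\]
The likelihood ratio of the actual law to this law is $e^{\ell-V/8}$, and $E_0e^{2\ell-V/2}=1$. Under $E_0$ the projection $\Pi$ is independent of $\xi$, so \eqref{eq:obs} gives $E_0e^V\le e^m$. By the Cauchy--Schwarz inequality,
\[
Ee^{3V/8}=E_0\bigl(e^{\ell-V/4}e^{V/2}\bigr)\le e^{m/2}.
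\]
Thus $\Pr(V>4m)\le e^{-m}$. The squared norm of each column of $\Pi\zeta$ is stochastically at most $\chi^2_m$, so it exceeds $8m$ with probability at most $e^{-m}$. Except with probability $(L+1)e^{-m}$, it follows that
\begin{equation}\label{eq:E2}
\|\Pi(\tilde Z-\Theta)v\|\le2\tau\sqrt m+2\tau\sqrt{8m}\le ch\quad\text{for all }\|v\|_1\le1 .
\end{equation}
The same bound then holds for every $\Pi_i$. Over all rounds, the probability that \eqref{eq:E1} or \eqref{eq:E2} fails is at most $3\Lambda(L+2)e^{-m}\le e^{-\Lambda}$. From now on we assume that both hold.

{\bf The loop ends before step $m$.} Let $(v,x)$ be selected at step $i$, and put $z=\Theta v-x$. The selection rules, \eqref{eq:E1} and \eqref{eq:E2} give $|\langle x,z\rangle|\le6ch^2$ and $\|\Pi_{i-1}z\|\le3ch$. Hence $|\langle x-\Pi_{i-1}x,z\rangle|\le12ch^2$, and so $|\langle u_i,z\rangle|\le48ch\le h/8$. Since $\langle u_i,x\rangle\ge h/4$ and $\|x\|\le2h$, we obtain
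\[
\langle u_i,\Theta v\rangle\ge h/8,\qquad\|\Pi_{i-1}\Theta v\|\le3h .
\]
Let $G_i=h^2I+\Theta^\top\Pi_i\Theta$. Then
\[
\frac{\det G_i}{\det G_{i-1}}=1+u_i^\top\Theta G_{i-1}^{-1}\Theta^\top u_i
\ge1+\frac{\langle u_i,\Theta v\rangle^2}{v^\top G_{i-1}v}\ge1+\frac1{640}.
\]
Hadamard's inequality gives $\det G_i/\det G_0\le(1+H^2/h^2)^L\le e^{3L\Lambda}$. Therefore $i\le1923L\Lambda<m$. The loop thus ends because no candidate passes the two tests in step 3.

{\bf The approximation error is halved.} Let $v$ and $\phi$ be rational, with
\[
\|v\|_1\le1,\qquad\|\phi\|_0\le S_h,\qquad\|\Theta v-\phi\|\le ch,\qquad\|R\Theta v\|\le h .
\]
Put $x=R\phi$. Then $\|x\|\le2h$, and by \eqref{eq:E1},
\[
|\langle x,Zv-x\rangle|\le|\langle x,(Z-\Theta)v\rangle|+|\langle x,\Theta v-\phi\rangle|\le4ch^2 .
\]
So $(v,x)$ is a candidate. Since $\Pi R=\Pi$, \eqref{eq:E2} gives $\|\Pi(\tilde Zv-x)\|\le2ch$. At the end of the loop the pair must therefore fail the second test, so $\|x-\Pi x\|<h/4$. The distance from $\Theta v$ to the new subspace is at most $h/4+ch\le h/2$.

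Finally, for rational $v$ and $\phi$ with $\|v\|_1\le1$, put
\[
h^*=c^{-1}\max\bigl\{\|\Theta v-\phi\|,\ 2\tau\sqrt{\Lambda\|\phi\|_0},\ 8\tau\sqrt m\bigr\}.
\]
Initially $\dist(\Theta v,U)\le H$. By induction, the halving step applies in every round with $h\ge h^*$. Hence the final distance is at most $h^*$. This proves \eqref{eq:oracle} for rational vectors. The general case follows by continuity, keeping the support of $\phi$ fixed.
\end{proof}

\section{Untargeted fits that attain the lower bound}\label{sec:upper}

\subsection{One fit for all populations and all smoothness orders}

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model} there is a randomized fit $Q_n^*$, whose tuning depends only on $n$ and $(d,\bar d,\bar k,q,M,\delta)$, with the following properties.

{\bf (i) Rate for the regression.} $\bar R(Q_n^*)\lesssim n^{-2s/(2s+1)}$.

{\bf (ii) Rate for the curves.} For every $k\ge0$, with $t_0=\min(t,T)$,
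\[
R_k(Q_n^*)\lesssim n^{-2t_0/(2t_0+1)} .
\]
This remains true with the supremum over $\nu$ taken inside the expectation.
\end{theorem}

Together with Theorem~\ref{thm:lower}(i), this shows that for $k\ge\bar k$ a single fit attains the curve rate of Lemma~\ref{lem:bench} if and only if $k\le2\bar k+q+2$. By Theorem~\ref{thm:lower}(ii), the rate in (ii) is optimal for every $k\ge\bar k$ among fits satisfying (i).

\begin{proof}
The classes $D_M^{(k)}$ decrease in $k$, so we may assume $t\le T$. The basis then has $T'=T$ and does not depend on $k$. We condition on the first fold and assume \eqref{eq:initial}. Put $K=n^{1/(2T+1)}$, and note that
\[
K^2\le n^{1/(2s+1)}\le n^{1/3},\qquad K^{-2T}=K/n .
\]

{\bf Selecting the columns to refit.} Define
\[
\gamma_l=\lambda_l\sum_jN_j^{s-1/2}|\hat\theta_{jl}|,\qquad
{\cal H}=\{l:N_l\le K\}\cup\{l:N_l\le K^2,\ \gamma_l>K^{-(s+r)}\}.
\]
By \eqref{eq:theta}, $\sum_lN_l^{s+r-1}\gamma_l\lesssim1$. This gives $|{\cal H}|\lesssim K$. It also gives $\gamma_l\lesssim K^{-(s+r)}$ for every $l\notin{\cal H}$, because $2(s+r-1)\ge s+r$.

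For $\nu\in{\cal V}$, write $\nu=\nu'+\nu''$, where $\nu'$ has the coefficients in ${\cal H}$ and $\nu''$ has the others. By \eqref{eq:nu}, for all $x\ge1$,
\begin{equation}\label{eq:tail1}
\sum_{N_j>x}|(\hat Q\nu'')_j|\lesssim x^{-(s-1/2)}K^{-(s+r)} .
\end{equation}
For $N_l>K$, apply \eqref{eq:soft} to column $l$ with $x=K^2$. Using \eqref{eq:theta} and $n^{1/2}=K^{T+1/2}$, we get
\[
\lambda_l^2\|\Delta_l\|^2\lesssim K^{1-2r}\Bigl\{\frac{K^2}n+n^{-1/2}K^{-3(s-1/2)}\Bigr\}
=\frac{K^{3-2r}+K^{3-s-r}}n\le\frac{2K}n .
\]
We combine this with $\sum_{N_l\le n}|\nu_l|/\lambda_l\lesssim1$. The columns with $N_l>n$ contribute at most $\|\Delta\|\sum_{N_l>n}|\nu_l|\lesssim n^{-1/2}$ to $\|\Delta\nu''\|$. Hence
\begin{equation}\label{eq:tail2}
\|\Delta\nu''\|^2\lesssim K/n .
\end{equation}

{\bf Learning the sieve.} Let $\Theta$ have entries $\lambda_l\theta_{jl}$, for $N_j\le n^{1/3}$ and $l\in{\cal H}$. Its columns have norm at most $M$. On each of the $6\Lambda$ middle folds, compute
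\[
Z_{jl}=\lambda_l\bigl[\hat\theta_{jl}+P^\omega\{b_{jl}(Y-\hat Q)\}\bigr]
=\Theta_{jl}+\lambda_l\mu(b_{jl}\Delta)+\lambda_lP^\omega(b_{jl}\varepsilon).
\]
Condition on the $X_i$ in these folds, and assume that their weights exist. We claim that the matrices $Z$ are then independent $\tau$-observations of $\Theta$, for a known $\tau$ with $n^{-1/2}\le\tau\lesssim n^{-1/2}$.

For the bias term, sum Lemma~\ref{lem:balance}(ii) over one level with resolutions $N_j$ and $N_l$. The level has $N_jN_l$ boxes, so $\sum_B\|\Delta1_B\|\le(N_jN_l)^{1/2}\|\Delta\|$. Since $\lambda_l^2\le1/N_l$ and $\rho\le n^{-1/3}$, the sum of the squared bias terms over the level is
\[
\lesssim n^{-1}N_j\rho+n^{-2}N_j^2N_l\le2/n .
\]
There are $\lesssim1$ levels. So the bias has squared Frobenius norm at most a known $\tau_b^2\lesssim1/n$.

By Lemma~\ref{lem:balance}(i), column $l$ of the noise term is a sub-Gaussian vector $\xi_l$ with a known variance proxy $\sigma_l^2\lesssim\lambda_l^2/n$. We have $\sum_{l\in{\cal H}}\sigma_l^2\lesssim1/n$. For a projection $\Pi$ and an independent standard normal vector $g$,
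\[
E\exp\{\|\Pi\xi_l\|^2/(4\sigma_l^2)\}=E\exp\{\langle\Pi g,\xi_l\rangle/(\sqrt2\sigma_l)\}\le E\exp(\|\Pi g\|^2/4)=2^{\rank\Pi/2}.
\]
H\"older's inequality gives the same bound for $E\exp\{\sum_l\|\Pi\xi_l\|^2/(4\sum_l\sigma_l^2)\}$. Thus \eqref{eq:obs} holds with $\tau^2=n^{-1}+4\tau_b^2+8\sum_l\sigma_l^2$, which proves the claim.

Let $U_0$ be the subspace produced by Theorem~\ref{thm:sieve}, and put
\[
U=U_0+\operatorname{span}\{\Pi_{\mathbb S}\hat\theta_l:l\in{\cal H}\}.
\]
Then $U\subset\mathbb S$ and $\dim U\lesssim K$. The fit $Q_n^*$ has columns $\theta_l^U$ for $l\in{\cal H}$, and $\hat\theta_l$ otherwise. In the rest of the proof we assume \eqref{eq:oracle} and \eqref{eq:refit}.

{\bf Error for the regression.} By \eqref{eq:initial}, \eqref{eq:trunc} and \eqref{eq:refit},
\[
\|Q_n^*-Q\|^2\lesssim K^2/n+\rho^2\lesssim\rho^2 .
\]
This proves (i). Since $\|\nu\|\le M$, it also proves (ii) for $t=1$.

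{\bf Error for the curves.} Let $2\le t\le T$, and suppose that $\psi=Q\nu\in D^{(k)}_M$. Put $x=n^{1/(2t+1)}$, so that $K\le x\le n^{1/5}$. We have
\begin{equation}\label{eq:decomp}
Q_n^*\nu-\psi=\sum_{l\in{\cal H}}\nu_l(\theta_l^U-\Pi_U\theta_l)-\Delta\nu''-(I-\Pi_U)Q\nu' .
\end{equation}
The first two terms have squared norm $\lesssim K/n$, by \eqref{eq:nu}, \eqref{eq:refit} and \eqref{eq:tail2}.

For the third, write $Q\nu'=f-\Delta\nu''$, where $f=\psi-\hat Q\nu''$. By \eqref{eq:nu} and \eqref{eq:tail1},
\begin{align*}
\sum_{N_j>x}|f_j|&\lesssim x^{-(t-1/2)}+K^{-(T-1/2)}\le2xn^{-1/2},\\
\sum_{N_j>n^{1/3}}|f_j|&\lesssim n^{-1/2}+K^{-(3s+r-1)}\le2(K/n)^{1/2}.
\end{align*}
The second line uses $t\ge2$, $n^{1/3}\ge K^2$ and $3s+r-1\ge T$.

Let $\phi$ retain the coefficients of $f$ with $N_j\le x$, together with the $\lceil x\rceil$ largest in absolute value among those with $x<N_j\le n^{1/3}$. The coefficients discarded in that range are each $\lesssim n^{-1/2}$, so their squares sum to $\lesssim x/n$. With \eqref{eq:tail2}, this gives
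\[
\|\phi\|_0\lesssim x,\qquad\|Q\nu'-\phi\|^2\lesssim x/n .
\]
The restriction of $Q\nu'$ to the rows $N_j\le n^{1/3}$ is $\Theta v$, where $v_l=\nu_l/\lambda_l$ and $\|v\|_1\lesssim1$. As $\phi$ is supported on these rows,
\[
\|Q\nu'-\Theta v\|^2+\|\Theta v-\phi\|^2=\|Q\nu'-\phi\|^2 .
\]
Apply \eqref{eq:oracle} after dividing $v$ and $\phi$ by $\max(1,\|v\|_1)$. It gives $\dist(Q\nu',U)^2\lesssim(x+K)/n$. So \eqref{eq:decomp} has squared norm $\lesssim x/n=n^{-2t/(2t+1)}$. None of the events used depends on $\nu$ or $k$, which proves (ii).
\end{proof}

\subsection{The trade-off above the threshold}

When $t>T$, the curves can be estimated faster than in Theorem~\ref{thm:upper} by giving up accuracy for the regression.

\begin{theorem}\label{thm:trade}
Let $t>T$ and $n^{1/(2t)}\le L\le n^{1/(2T+1)}$. There is a fit $Q_n$ with
\[
R_k(Q_n)\lesssim L/n,\qquad\bar R(Q_n)\lesssim L^{-(4s-1)} .
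\]
\end{theorem}

This matches Theorem~\ref{thm:lower}(ii) for every such $L$. The smallest $L$ attains Theorem~\ref{thm:lower}(i). At the largest $L$, Theorem~\ref{thm:upper} shows that the regression risk can be reduced to its minimax value at no further cost. The three theorems therefore determine the whole trade-off, up to $\log n$-factors.

\begin{proof}
Assume \eqref{eq:initial}. Put $\pi_l=\sum_{N_j>L}|\hat\theta_{jl}|$. By \eqref{eq:theta}, $\sum_{N_l>L}\pi_l\lesssim L^{-(2s-1)}$. Let ${\cal K}$ consist of the columns with $N_l\le L$ and the $\lceil L\rceil$ other columns with largest $\pi_l$. Then $\sum_{l\notin{\cal K}}\pi_l^2\lesssim L^{-(4s-1)}$.

Let $U$ be spanned by the $b_j$ with $N_j\le L$ and the $\Pi_{\mathbb S}\hat\theta_l$ with $l\in{\cal K}$. Then $\dim U\lesssim L$, and $\dist(\Pi_{\mathbb S}\hat\theta_l,U)\le\pi_l$ for $l\notin{\cal K}$. By \eqref{eq:trunc},
\[
\sum_l\dist(\theta_l,U)^2\lesssim\rho^2+L^{-(4s-1)} .
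\]
Put $N=n^{1/(2s+1)}$, so that $L^2\le N\le n^{1/3}$ and $\rho^2=N/n=N^{-2s}$. Let $Q_n$ have columns $\theta_l^U$ for $N_l\le N$, and $\Pi_U\hat\theta_l$ otherwise. By \eqref{eq:refit},
\[
\|Q_n-Q\|^2\lesssim LN/n+\rho^2+L^{-(4s-1)}\lesssim L^{-(4s-1)} .
\]
If $\psi=Q\nu\in D^{(k)}_M$, then
\[
Q_n\nu-\psi=\sum_{N_l\le N}\nu_l(\theta_l^U-\Pi_U\theta_l)-\Pi_U\sum_{N_l>N}\nu_l\Delta_l-(I-\Pi_U)\psi .
\]
By \eqref{eq:refit}, \eqref{eq:initial} and \eqref{eq:nu}, the three squared norms are $\lesssim L/n$, $\lesssim\rho^2/N=1/n$ and $\lesssim L^{-(2t-1)}\le L/n$, respectively.
\end{proof}

\section{Discussion}\label{sec:disc}

We have determined how much of the rate gain sought by Targeted HAL can be obtained without targeting, for integrated squared error and populations with densities in $D^{(q)}_M$. The main consequences are as follows.
\begin{itemize}
\item A zero-order regression does not confine an untargeted fit to the rate $n^{-1/3}$ for the curve. One fit gives $n^{-2/5}$ for first-order curves and $n^{-3/7}$ for second-order curves, in all these populations at once.
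\item Above order $2\bar k+q+2$, targeting improves the worst-case rate by a power of $n$ over every untargeted fit. This covers every form of undersmoothing. It holds even when the dose is randomized and the design is known.
\item Above that order, the best untargeted squared error $n^{-(2t-1)/(2t)}$ has the exponent of the best linear smoother for a class of this type \citep{DJ98}. The fit may be nonlinear in the data, but linearity in the population has the same cost.
\end{itemize}

Theorem~\ref{thm:upper} is an existence result. Algorithm~\ref{alg} searches over sparse vectors, the sample is split into many folds, and we have not optimized the logarithmic factors. We do not know whether a convex procedure has the same guarantees. We have also not treated pointwise loss or confidence intervals, for which targeting may be useful below the threshold as well.

\appendix
\section{Proof of Lemma~\ref{lem:balance}}

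{\bf Existence.} We show that $\omega_i=1/p(X_i)$ is balancing with the stated probability. By splitting $u$ into its positive and negative parts, we may assume $u\ge0$. The variable $(u1_B/p)(X)$ has mean $\int u1_B$. Its variance is at most $\|u1_B\|^2/\delta$, and it is bounded by $\|u\|_\infty/\delta$.

There are polynomially many pairs $(u,B)$ in which $B$ has corners on the grid of mesh $n^{-2}$, and $n'$ has order $n/\log n$. Bernstein's inequality and a union bound therefore give \eqref{eq:balance} for these pairs. Any other box lies between two grid boxes, the smaller possibly empty, whose volumes differ by at most $2\bar dn^{-2}$. Passing to either of them changes $\int u1_B$ by $O(\|u\|_\infty n^{-2})$ and $\|u1_B\|$ by $O(\|u\|_\infty n^{-1})$. Since $P^\omega(u1_B)$ increases with $B$, \eqref{eq:balance} holds for all boxes after enlarging $C_1$.

{\bf Part (i).} By (A3), the variance proxy is at most $P^\omega f^2/(\delta n')$. At any point, $\lesssim1$ of the functions $b_{jl}$ with $N_jN_l\le n$ are nonzero. Hence $f^2\lesssim\sum_{j,l}f_{jl}^2|B_{jl}|^{-1}1_{B_{jl}}$, where $B_{jl}$ is the supporting box of $b_{jl}$. By \eqref{eq:balance}, $P^\omega1_B\lesssim|B|$ whenever $|B|\ge1/n$. Thus $P^\omega f^2\lesssim\|f\|^2$.

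{\bf Part (ii).} We first prove a localized Koksma--Hlawka inequality. If $f$ vanishes outside a dyadic box $B$, then
\begin{equation}\label{eq:KH}
|\mu f|\lesssim n^{-1/2}|B|^{1/4}\|f\|^{1/2}\|f\|_{(0)}^{1/2}+n^{-1}\|f\|_{(0)} .
\end{equation}
Since $f=f1_B$, it is a mixture of indicators of boxes $B'=B\cap[x,1]$, with total mass at most $2\|f\|_{(0)}$. Cut each side of $B$ into $2^I$ equal parts, where $n\le2^I<2n$. Let $\Pi$ denote averaging over the resulting cells.

The function $1_{B'}-\Pi1_{B'}$ is bounded by one and is constant on each of at most $4^{\bar d}$ boxes that partition $B$. It is nonzero only on boxes with a side of length at most $1/n$. So \eqref{eq:balance} gives $|\mu(f-\Pi f)|\lesssim n^{-1}\|f\|_{(0)}$.

Next, expand $\Pi f$ in the tensor Haar basis of $B$. This involves $\lesssim1$ levels. Consider a level whose supports have volume $V$. By \eqref{eq:balance}, each of its functions $h$ satisfies $|\mu h|\lesssim n^{-1/2}+n^{-1}V^{-1/2}$. Also
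\[
\sum_h|\langle f,h\rangle|\le C\min\bigl\{(|B|/V)^{1/2}\|f\|,\ V^{1/2}\|f\|_{(0)}\bigr\}.
\]
The first bound is the Cauchy--Schwarz inequality. The second holds because each $1_{B'}$ has boundedly many nonzero coefficients in the level, each at most $V^{1/2}$. Multiply $n^{-1/2}$ by the geometric mean of the two bounds, and $n^{-1}V^{-1/2}$ by the second bound. Summing over levels proves \eqref{eq:KH}.

Now take $f=b_{jl}G$. Then $\|f\|\le C|B|^{-1/2}\|G1_B\|$ and $\|f\|_{(0)}\lesssim|B|^{-1/2}$. Substituting in \eqref{eq:KH} gives (ii).

{\bf Part (iii).} Let $B_l$ be the supporting box of $b_l$. The function $b_lQ$ is a mixture of indicators of boxes $B'\subset[0,1]^d\times B_l$, with total mass at most $CN_l^{1/2}$. For these boxes, $\|u1_{B'}\|\le N_l^{-1/2}$. A unit vector $u\in\mathbb S$ has $\|u\|_\infty\lesssim n^{1/3}$. By \eqref{eq:balance},
\[
|\mu(ub_lQ)|\lesssim N_l^{1/2}\bigl(n^{-1/2}N_l^{-1/2}+n^{-2/3}\bigr)\lesssim n^{-1/2}.\qquad\Box
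\]

\end{document}
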